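\documentclass[10pt]{llncs}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Global Convergence of a Single Run\\ of the SEM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that a single run of the SEM algorithm maximizes the mixture likelihood globally if it starts with many components, for instance one per data point.
First, on every bounded data set with sufficiently many points, it comes within $\varepsilon$ of the best average log-likelihood of any mixture, after a number of rounds that does not depend on the number $N$ of points.
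Second, if the maximizer is non-degenerate, then after $O(N)$ rounds the model has exactly as many components as the maximizer and is $O(N^{-1/2})$-close to it.
Both results hold in every dimension, for Gaussian mixtures with a known covariance or with estimated and regularized covariances.
The EM algorithm can fail from the same initial model.
\end{abstract}

\section{Introduction}
Mixture models are usually fitted by maximum likelihood, and the usual tool is the Expectation-Maximization (EM) algorithm \cite{dempster}.
In each round it divides every point fractionally among the components and refits each component to its share.
Its best known weakness is that it may end in a poor local maximum.

The Stochastic EM (SEM) algorithm of Celeux and Diebolt \cite{celeux} draws one component for each point and refits each component to the points it has received.
It was proposed in the hope that the random draws let it leave poor solutions and discard superfluous components.
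For large data sets this hope looks doubtful, since the noise in a component with $n$ points is only of order $n^{-1/2}$.
In this paper we show that it is justified, provided that the run starts from a fine partition of the data.
No restarts, annealing, penalty on the number of components, or insertion of new components are needed.

\paragraph{Related Work}
The classical theory of the SEM algorithm concerns its stationary distribution \cite{ip,nielsen}.
Bl\"omer, Bujna and Kuntze \cite{bbk} ask instead what a single run does.
They prove that one SEM update is close to the EM update if the components are large, and they observe experimentally that this persists over many rounds.
Their bounds do not cover components with few points, and they give no guarantee on the likelihood that is reached.

For the EM algorithm, the population likelihood can have bad local maxima \cite{jin}.
Global convergence is known for symmetric mixtures of two Gaussians \cite{xu}, for an over-parameterized gradient variant on well separated mixtures \cite{zhou}, and for the population iteration on the line \cite{balanov}.
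In these results the data follow the model and the covariances are known.
Balanov and Bendory \cite{balanov} also observe that a component can lose almost all its weight and regain it elsewhere.

Without a bound on the number of components, likelihood maximization is a concave problem over measures \cite{lindsay}.
For gradient methods that move and reweight components, it is shown in \cite{chizatbach,yan} that the limit is optimal if it exists and the initial measure has full support.
Wang et al.\ \cite{wang} analyze the convergence of the method of \cite{yan} further and also exhibit suboptimal limits.
For a related method, Chizat \cite{chizat} proves global convergence under a non-degeneracy condition, with a dense initialization and slowly moving components.
We are not aware of any earlier global convergence theorem for a run of the SEM algorithm on general mixtures.

\paragraph{Our Contribution}
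We show that the small components, which the comparison in \cite{bbk} leaves out, turn the SEM algorithm into a global optimizer.
Our first theorem assumes only that the data are bounded and that the initial parts have bounded average size.
The parts may be chosen adversarially, and the maximizer may be degenerate or not unique.
The proof rests on three facts.
Components keep dying, at a rate that we can bound from below for all data.
If the model is suboptimal, then a component is, up to a constant factor, at least as likely to jump to a place where it grows exponentially as it is to die.
Finally, the likelihood gained in this way exceeds the likelihood lost to sampling noise.

Our second theorem shows that, for a non-degenerate maximizer, the same run goes on to remove all superfluous components.
Our third theorem shows that both results fail for the EM algorithm.

\section{Stochastic EM Algorithm with Many Components}
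We first fix a class of mixtures and check that it contains the Gaussian ones.
Then we state and prove our results.

\subsection{Mixture Distributions}
We use exponential families in the form of \cite{banerjee}.
Let $S\subset\R^d$ be compact and convex with non-empty interior.
Let $\Phi$ be a smooth function on an open convex neighborhood of $S$ whose Hessian $H$ is positive definite.
The component with parameter $\theta\in S$ is
\[ f(x|\theta)=\exp\big(\Phi(\theta)+\ip{\nabla\Phi(\theta)}{x-\theta}\big). \]
Factors that depend only on $x$ affect neither algorithm and are omitted.
The data are points $x_1,\dots,x_N\in S$ with empirical distribution $P$.
A \emph{model} is a probability measure $G$ on $S$, for example $G=\sum_kw_k\delta_{\theta_k}$. We set
\[ p_G(x)=\int f(x|\theta)\,dG(\theta),\quad L(G)=\int\ln p_G\,dP,\quad U(G)=\max_{G'}L(G')-L(G). \]
Thus $U(G)$ is the gap to the best mixture with any number of components.
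Parameters $\theta\notin S$ do not help. If $\theta'$ minimizes $\Phi-\ip{\nabla\Phi(\theta)}{\cdot}$ over $S$, then the first-order condition gives $f(x|\theta')\ge f(x|\theta)$ for all $x\in S$.

A partition of the data into parts with sizes $n_k$ and means $\theta_k$ defines the model $\sum_k\frac{n_k}N\delta_{\theta_k}$, which maximizes the complete-data likelihood.
In one round, both algorithms compute $p_{ik}=w_kf(x_i|\theta_k)/p_G(x_i)$.
The EM algorithm sets
\[ \textstyle w_k^{EM}=\frac1N\sum_ip_{ik},\qquad\theta_k^{EM}=\sum_ip_{ik}x_i\big/\sum_ip_{ik}. \]
The SEM algorithm assigns each $x_i$ independently to component $k$ with probability $p_{ik}$ and takes the model of the resulting partition.
A component that receives no point has weight zero from then on. We say that it \emph{dies}, and we do not replace it.
We denote by $G^{SEM}_t$ the model after $t$ rounds and by $K_t$ its number of living components.

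\subsection{Gaussian Mixtures}\label{sec:gauss}
Let $y_1,\dots,y_N\in\R^D$ with $|y_i|\le\Delta$.
In the \emph{location model} all covariances equal the identity. We take $x_i=y_i$, $\Phi(\theta)=|\theta|^2/2$, and the ball of radius $\Delta$ as $S$.

If the covariances are estimated, the likelihood is unbounded and small parts have singular covariances.
The common remedy is to add $\sigma^2I$ to each empirical covariance, for a fixed $\sigma>0$.
To cover this, let $x_i=(y_i,y_iy_i^T)$ and $\theta=(\mu,B)$ with $B$ symmetric, and set
\[ \Sigma=B-\mu\mu^T+\sigma^2I,\quad\Phi(\theta)=-\tfrac12\ln\det\Sigma,\quad S=\{B\succeq\mu\mu^T,\ \tr B\le\Delta^2\}. \]
The Hessian of $\Phi$ is positive definite because $\det\Sigma=\det\left(\begin{smallmatrix}1&\mu^T\\ \mu&B+\sigma^2I\end{smallmatrix}\right)$.
Up to a constant factor, $f(x|\theta)=\mathcal N(y|\mu,\Sigma)\exp(-\frac{\sigma^2}2\tr\Sigma^{-1})$.
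So the updates are the usual ones with regularized covariances, and $L$ is the objective that the regularized EM algorithm increases.

\subsection{Convergence to the Global Maximum}
Throughout, $c,C>0$ are constants that depend only on $S$ and $\Phi$, unless stated otherwise or shown by a subscript.
They may change from line to line.

\begin{theorem}[Global convergence]\label{thm:global}
For all $\alpha,\varepsilon\in(0,1)$ there is $t_0=t_0(S,\Phi,\alpha,\varepsilon)$ with the following property.
For every data set in $S$ and every initial partition with at least $\alpha N$ parts, with probability at least $1-C\varepsilon^{-1}N^{-1/4}$,
\[ U(G_t^{SEM})\le\varepsilon\quad\text{and}\quad K_t\le\varepsilon N\qquad\text{for all }t_0\le t\le c\ln N. \]
\end{theorem}

To describe the rest of the run, we use Lindsay's gradient function \cite{lindsay}
\[ r_G(\theta)=\int\frac{f(x|\theta)}{p_G(x)}\,dP(x). \]
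A model $G^*$ maximizes $L$ if and only if $r_{G^*}\le1$ on $S$, and then equality holds on its support.
The next definition is the usual non-degeneracy condition for optimization over measures \cite{duval,chizat}.

\begin{definition}\label{def:regular}
Let $0<\gamma<1$. A distribution $P$ on $S$ is \emph{$\gamma$-regular} if $L$ has a maximizer $G^*=\sum_{j=1}^{K^*}w_j^*\delta_{\theta_j^*}$ such that
\begin{enumerate}
\item[(i)] $w_j^*\ge\gamma$ for all $j$, and $|\theta_j^*-\theta_l^*|\ge\gamma$ for all $j\ne l$,
\item[(ii)] $r_{G^*}(\theta)\le1-\gamma\min_j|\theta-\theta_j^*|^2$ for all $\theta\in S$,
\item[(iii)] $\cI=\int\varphi\varphi^Tp_{G^*}^{-2}\,dP\succeq\gamma I$, where $\varphi(x)=\big(f(x|\theta_j^*),\nabla_\theta f(x|\theta_j^*)\big)_{j\le K^*}$.
\end{enumerate}
\end{definition}

In the location model, this condition holds for large samples from an open and dense set of distributions (cf.\ Prop.~\ref{prop:regular}).

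\begin{theorem}[Recovery of the maximizer]\label{thm:exact}
For all $\alpha,\gamma,\delta\in(0,1)$ there are $c,C,N_0$, depending only on $S,\Phi,\alpha,\gamma,\delta$, with the following property.
Let $N\ge N_0$, let $P$ be $\gamma$-regular, let the initial partition have at least $\alpha N$ parts, and let $CN\le t\le e^{cN}$.
Then, with probability at least $1-\delta$ and after renumbering the components of $G_t^{SEM}$,
\[ K_t=K^*,\qquad U(G_t^{SEM})\le\frac CN,\qquad\max_j\big(|w_j-w_j^*|+|\theta_j-\theta_j^*|\big)\le\frac C{\sqrt N}. \]
\end{theorem}

Note that the algorithm is given neither $K^*$ nor $\gamma$.
The third theorem shows that the large number of components alone does not explain these results.

\begin{theorem}[Failure of the EM algorithm]\label{thm:em}
Consider the location model and start the EM algorithm from the partition into singletons.
There is a distribution $P$ in the plane, realized by arbitrarily large data sets, for which all iterates satisfy $U>10^{-3}$.
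In each dimension $D\ge6^4$ there is such a $P$ for which all iterates satisfy $U\ge\frac14\ln D-\ln2$.
\end{theorem}

\subsection{Remarks}
\paragraph{Limitations.}
Our constants depend on the dimension and the spread of the data, and $t_0$ is not explicit.
We need $\alpha N$ initial components for some fixed $\alpha>0$, and we do not know how far this can be lowered.
Without regularity we make no claim about the likelihood after round $c\ln N$.
Finally, $K^*$ is the number of components of the maximizer. It need not agree with that of a mixture that generated the data.

\paragraph{Running Time.}
Round $t$ evaluates $f$ at $NK_t$ pairs.
The proof of Thm.~\ref{thm:exact} shows that $K_t-K^*$ shrinks by a constant factor in $O(N/K_t)$ expected rounds.
Hence, with probability $1-\delta$, the first $CN$ rounds take $O(N^2\ln N)$ evaluations in total.
This is the cost of $O(\ln N)$ rounds of the EM algorithm from the same start.

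\subsection{Proof of global convergence}
We write $G(g)=\int g\,dG$ and $\|G-G'\|=\sup\{|G(g)-G'(g)|:\|g\|_{C^2(S)}\le1\}$.
The standard concentration and moment inequalities that we use can be found in \cite{blm}.
Let
\[ dQ_{G,\theta}(x)=\frac{f(x|\theta)}{p_G(x)\,r_G(\theta)}\,dP(x), \]
and let $T_G(\theta)\in S$ and $\Gamma_G(\theta)$ be the mean and the covariance of this distribution.
Since $f$ is smooth and positive on $S\times S$, we have $c\le p_G,r_G\le C$, and each derivative of $r_G$ and $T_G$ is bounded uniformly in $P$ and $G$.
Moreover, $L(G)$, $p_G$, $r_G$, $T_G$ and each of these derivatives are Lipschitz in $G$. Differentiation gives
\begin{equation}\label{eq:deriv}
\nabla r_G(\theta)=r_G(\theta)H(\theta)\big(T_G(\theta)-\theta\big),\qquad DT_G=\Gamma_GH.
\end{equation}
The EM update $\cM G$ of $G$ satisfies $(\cM G)(g)=G(A_Gg)$, where $A_Gg=r_G\cdot(g\circ T_G)$.
We measure the length of this step by
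\[ \ell_G(\theta)=\big(|r_G(\theta)-1|^2+|T_G(\theta)-\theta|^2\big)^{1/2},\qquad\cE(G)=G(\ell_G^2). \]
The first lemma collects standard facts.

\begin{lemma}\label{lem:em}
(a) $U(G)\le\max_Sr_G-1$.
(b) $r_G(T_G(\theta))\ge r_G(\theta)+c|T_G(\theta)-\theta|^2$.
(c) $L(\cM G)-L(G)\ge c\,\cE(G)$.
(d) $\|\cM G-G\|^2\le C\cE(G)$ and $\|\cM G-\cM G'\|\le C\|G-G'\|$.
\end{lemma}
\begin{proof}
Part (a) follows from $\ln z\le z-1$.
For $\theta'=T_G(\theta)$, the $Q_{G,\theta}$-mean of $\ln\frac{f(x|\theta')}{f(x|\theta)}$ is $\Phi(\theta')-\Phi(\theta)-\ip{\nabla\Phi(\theta)}{\theta'-\theta}\ge c|\theta'-\theta|^2$.
Jensen's inequality yields (b), and also
\[ \textstyle L(\cM G)-L(G)\ge\int r_G\big(\ln r_G+c|T_G(\theta)-\theta|^2\big)\,dG. \]
Since $G(r_G)=1$ and $r_G\ln r_G-r_G+1\ge c(r_G-1)^2$, we get (c).
Part (d) follows from the formula for $A_G$. \qed
\end{proof}

\paragraph{The Poisson model.}
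We approximate the run by deterministic measures $\nu_t$ on the pairs $(n,\theta)\in\N\times S$ of a size $n\ge1$ and a parameter.
The measure $\nu_0$ gives mass $1/N$ to each initial component.
Given $\nu_t$, let $G_t(g)=\int ng(\theta)\,d\nu_t$, and write $r_t,Q_{t,\theta},T_t,\Gamma_t$ for the objects belonging to $G_t$.
A component $(n,\theta)$ draws $n'\sim\Poi(nr_t(\theta))$ independent points from $Q_{t,\theta}$.
It dies if $n'=0$. Otherwise it moves to $(n',\theta')$, where $\theta'$ is the mean of these points.
The image of $\nu_t$ under this transition is $\nu_{t+1}$.
Since $G_t(r_t)=1$, we have $\int n\,d\nu_t=1$ for all $t$.

Let $\kappa_t$ be the total mass of $\nu_t$, and let $\zeta_t=\kappa_t-\kappa_{t+1}=\int e^{-nr_t}d\nu_t$ be the mass that dies.
By $c\le r_t\le C$ and Jensen's inequality,
\begin{equation}\label{eq:kappa}
\kappa_{t+1}\ge c\kappa_t,\qquad\zeta_t\ge\kappa_te^{-C/\kappa_t}.
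\end{equation}
In particular, $\kappa_t$ decreases to $0$, uniformly in $P$ and $\nu_0$.

\begin{lemma}\label{lem:poisson}
$\E|L(G_t^{SEM})-L(G_t)|+\E|K_t/N-\kappa_t|\le C^{t+1}N^{-1/3}$.
\end{lemma}
\begin{proof}
Represent a component by its count and sum $z=(n,n\theta)$, and a dead one by $0$.
These vectors lie in the convex cone $\{(n,n\theta):n\in\R_{\ge0},\theta\in S\}$, on which $z\mapsto nf(x|\theta)$ is $C$-Lipschitz.
Let $\hat\nu_t$ give mass $1/N$ to each component of $\hat G_t=G_t^{SEM}$.
Let $a_t=\sup_F\E|\hat\nu_t(F)-\nu_t(F)|$, where $F$ ranges over the $1$-Lipschitz functions on the cone with $F(0)=0$.
Then $a_0=0$ and $\E\int|p_{\hat G_t}-p_{G_t}|\,dP\le Ca_t$.

Let $\Pi_GF(z)$ be the mean of $F$ after a Poisson transition from $z$ under the model $G$.
The points drawn form a Poisson process with intensity $nf(\cdot|\theta)p_G^{-1}dP$, and each point changes $F$ by at most $C$.
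Coupling two such processes shows that $\Pi_GF$ is $C$-Lipschitz and that $|\Pi_GF-\Pi_{G'}F|\le Cn\int|p_G-p_{G'}|\,dP$. Hence
\[ \E|\hat\nu_t(\Pi_{\hat G_t}F)-\nu_{t+1}(F)|\le Ca_t. \]

Now condition on round $t$. Reassigning one point changes $\hat\nu_{t+1}(F)$ by at most $C/N$, so its variance is at most $C/N$.
For component $k$, the means of $F$ after the true and the Poisson transition differ by at most $C\sum_ip_{ik}^2\le Cn_k^2/N$, by the usual coupling of Bernoulli and Poisson variables.
They also differ by at most $C\sqrt{n_k}$, because the two new vectors have the same mean and variance $O(n_k)$.
Since $\min(n^2/N,\sqrt n)\le nN^{-1/3}$, we obtain $a_{t+1}\le C(a_t+N^{-1/3})$.
The claim follows, using $F=\min(n,1)$ for $K_t$. \qed
\end{proof}

From now on we work in the Poisson model.
A typical component has size $1/\kappa_t$, and \eqref{eq:kappa} counts only the chance that it dies at once.
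Letting it shrink gradually gives a much better bound.

\begin{lemma}[Components keep dying]\label{lem:death}
For every $s\ge0$ and $\tau=\lceil\kappa_s^{-1/2}\rceil$ we have $\zeta_{s+\tau}\ge e^{-C\tau}$.
\end{lemma}
\begin{proof}
Let $(n_t,\theta_t)$, $s\le t\le s+\tau$, be the path of a component started from $\nu_s/\kappa_s$.
If it dies, it keeps size $0$ and its last parameter. Then $\E n_t=1/\kappa_s$.
Let $a_t=((s+\tau-t)/\tau)^2$.
We define a \emph{shadow} $(m_t,\vartheta_t)$ with the same starting point.
In round $t$ it draws $m_{t+1}\sim1+\Poi(a_{t+1}n_tr_t(\theta_t))$ fresh points from $Q_{t,\theta_t}$, and $\vartheta_{t+1}$ is their mean.
The shadow surely ends with size one. We bound the relative entropy of its path with respect to the path of a true component.

Fix $t<s+\tau$ and drop this index.
Let $\lambda=a_{t+1}nr(\theta)$ and $\lambda'=mr(\vartheta)\ge c$. Then
\[ \KL\big(1+\Poi(\lambda)\,\|\,\Poi(\lambda')\big)\le\lambda\ln\frac\lambda{\lambda'}-\lambda+\lambda'+\ln\frac{1+\lambda}{\lambda'}\le C+\frac{2(\lambda-\lambda')^2}{\lambda'}. \]
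Each of the points, of which there are $1+\lambda$ on average, contributes $\KL(Q_\theta\|Q_\vartheta)\le C|\theta-\vartheta|^2$.
Since $(a_{t+1}-a)^2\le4a/\tau^2$, the relative entropy of the shadow's transition with respect to the true transition from $(m,\vartheta)$ is at most
\begin{equation}\label{eq:cost}
C\Big(1+\frac{an^2}{\tau^2m}+\frac{(an-m)^2}m+(m+an)|\theta-\vartheta|^2\Big).
\end{equation}
For $t=s$ this equals $C(1+n/\tau^2)$.
For $t>s$, condition on time $t-1$ and let $b=n_{t-1}r_{t-1}(\theta_{t-1})$.
If $b=0$, then \eqref{eq:cost} is at most $C$.
Otherwise $n\sim\Poi(b)$ and $m\sim1+\Poi(ab)$ are independent, with $\E\frac1m\le\frac1{ab}$ and $\E\frac1{n+1}\le\min(1,\frac1b)$. Therefore
\[ \E\frac{an^2}m\le b+1,\qquad\E\frac{(an-m)^2}m\le a(b+1)-2ab+(1+ab)\le2. \]
Given the sizes, $\theta$ and $\vartheta$ are sample means from the same distribution, unless $n=0$.
In both cases $|\theta-\vartheta|^2$ has conditional mean at most $C(\frac1{n+1}+\frac1m)$.
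So the last term of \eqref{eq:cost} has mean at most $C$.

We have $\E b=1/\kappa_s\le\tau^2$.
By the chain rule, and since forgetting the path $(n_t,\theta_t)$ can only decrease relative entropy, the shadow's path has relative entropy at most $C\tau$.
An event that is sure for the shadow thus has true probability at least $e^{-C\tau}$.
This gives $\nu_{s+\tau}(n=1)\ge\kappa_se^{-C\tau}\ge\tau^{-2}e^{-C\tau}$.
A component of size one dies with probability at least $c$. \qed
\end{proof}

Next we show that deaths force a suboptimal model to move.
The use of Sard's theorem to find a stable superlevel set follows \cite{chizatbach}.

\begin{lemma}[Deaths force movement]\label{lem:birth}
For $\varepsilon\in(0,1)$ there are $\eta,q\in(0,1)$, depending only on $S,\Phi,\varepsilon$, with the following property.
Let $U(G_s)\ge\varepsilon$ and $\sigma(s)=\inf\{t>s:\|G_t-G_s\|>\eta\}$. Then
\[ \sigma(s)-s\le C_\varepsilon\ln(e/\zeta_s)\qquad\text{and}\qquad\kappa_{\sigma(s)}\ge q\kappa_s. \]
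\end{lemma}
\begin{proof}
For arbitrary distributions $P$ and $G$ on $S$ consider
\[ \max_{1+\varepsilon/2\le h\le1+\varepsilon}\ \min_{\theta\in S}\big(|r_G(\theta)-h|+|T_G(\theta)-\theta|^2\big). \]
By Sard's theorem some $h$ in this range is not a critical value of $r_G$, so the expression is positive by \eqref{eq:deriv}.
It is weakly continuous in $(P,G)$. By compactness it is at least some $c_\varepsilon>0$.

Take the maximizing $h$ for $G_s$, and let $F=\{\theta\in S:r_s(\theta)\ge h\}$.
This set is non-empty by Lemma~\ref{lem:em}(a).
By Lemma~\ref{lem:em}(b) we have $r_s\ge h+c_\varepsilon$ on $T_s(F)$.
So $F$ contains every point of $S$ within some distance $\rho=\rho_\varepsilon$ of $T_s(F)$.
Choose $\eta$ so small that $|T_t-T_s|\le\rho/2$ and $r_t\ge1+\varepsilon/4$ on $F$ for $s\le t<\sigma(s)$.

In these rounds, by Chebyshev's inequality, a component $(n,\theta)$ with $\theta\in F$ stays in $F$ and grows by a factor of at least $1+\varepsilon/8$, except with probability $C_\varepsilon/n$.
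Call a component \emph{settled} if $\theta\in F$ and $n\ge m$, for a large integer $m=m_\varepsilon$.
Summing a geometric series shows that, with probability at least $1/2$, a settled component grows in this way in every round up to time $\sigma(s)$.

Fix $\theta^\circ\in F$. For large $m$, the mean of $m$ points from $Q_{t,\theta^\circ}$ lies in $F$ with probability at least $1/2$.
We have $Q_{t,\theta}\ge cQ_{t,\theta^\circ}$ for all $\theta\in S$.
So \emph{any} component $(n,\theta)$ is settled after the next round with probability at least
\[ e^{-nr_t(\theta)}\,\frac{(nr_t(\theta))^m}{m!}\cdot\frac{c^m}2\ \ge\ q_0\,e^{-nr_t(\theta)}, \]
where $q_0>0$ depends only on $S,\Phi,\varepsilon$. The right-hand side is $q_0$ times its probability of dying.

Applying this in round $s$ gives $1=\int n\,d\nu_t\ge\frac12q_0\zeta_s(1+\varepsilon/8)^{t-s-1}$ for $s<t\le\sigma(s)$, which is the first claim.
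Applying it in every round shows that a component dies by time $\sigma(s)$ without having settled with probability at most $1/(1+q_0)$.
This is the second claim, with $q=q_0/(2+2q_0)$. \qed
\end{proof}

Let $v_t=\|G_{t+1}-G_t\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:move}
\textstyle\sum_{s\le t<\sigma(s)}v_t\ge\eta^2/(\sigma(s)-s).
\end{equation}
The last two lemmas will give $v_t\ge c_\varepsilon\kappa_t$ on average.
However, the direct bound on the likelihood lost to noise is $C\kappa_t$ per round, which is too large.
We improve it by measuring the likelihood only after $M$ imaginary EM steps, which undo most of the loss.

\begin{lemma}[Movement increases the likelihood]\label{lem:ascent}
There is $c_0=c_0(S,\Phi)>0$ such that for every $\beta>0$ there is $t_\beta=t_\beta(S,\Phi)$ with
\[ \textstyle L(G_u)-L(G_s)\ge\sum_{s\le t<u}(c_0v_t-\beta\kappa_t)-\beta\qquad\text{for all }t_\beta\le s\le u. \]
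\end{lemma}
\begin{proof}
\emph{Step 1: one round.}
Given $n'\ge1$, the vector $\theta'-T_t(\theta)$ has mean $0$, covariance $\Gamma_t(\theta)/n'$ and third absolute moment $O(n'^{-3/2})$.
Taylor expansion of $n'g(\theta')$ gives $\|G_{t+1}-\cM G_t\|\le C\kappa_t$ and
\begin{equation}\label{eq:taylor}
(G_{t+1}-\cM G_t)(g)=\int\Big(\tfrac12\tr\big(\nabla^2g(T_t(\theta))\,\Gamma_t(\theta)\big)+O\big(\|g\|_{C^3}n^{-1/2}\big)\Big)d\nu_t.
\end{equation}
By Lemma~\ref{lem:em}(c), $L(G_{t+1})-L(G_t)\ge c\,\cE(G_t)-C\kappa_t$. As $L$ is bounded, we have over any time interval
\begin{equation}\label{eq:crude}
\textstyle\sum_t\cE(G_t)\le C+C\sum_t\kappa_t.
\end{equation}

\emph{Step 2: looking ahead.}
Let $b\in(0,1)$ and $M=\lceil d/b\rceil$.
Fix $t$, and write $r,T,\Gamma,\ell,A,\cE,\kappa$ for the objects at time $t$.
Let $\omega=\sqrt{\cE}+\kappa\le C$.
For $0\le j\le M$ let $Y_j=\cM^{j+1}G_t$, $Y_j'=\cM^jG_{t+1}$ and $g_j=A^{M-j}(r-1)$.
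By Lemma~\ref{lem:em}(d), $\|Y_j'-Y_j\|\le C_M\kappa$, and both models are within $C_M\omega$ of $G_t$.
The derivative of $L$ at a model $G$ is $r_G$, so
\[ L(Y_M')-L(Y_M)=(Y_M'-Y_M)(g_M)+O_M(\kappa\omega). \]
Furthermore,
\[ (Y_{j+1}'-Y_{j+1})(g_{j+1})=(Y_j'-Y_j)(A_{Y_j}g_{j+1})+Y_j'\big((A_{Y_j'}-A_{Y_j})g_{j+1}\big). \]
The first term on the right is $(Y_j'-Y_j)(g_j)+O_M(\kappa\omega)$.
For the second term, note that $\ell$ is Lipschitz, so $\ell\circ T\le C\ell$, and that $|r-1|+|\nabla r|\le C\ell$ by \eqref{eq:deriv}.
Hence $|g_{j+1}|+|\nabla g_{j+1}|\le C_M\ell$, and therefore $|(A_{Y_j'}-A_{Y_j})g_{j+1}|\le C_M\kappa(\ell+\omega)$.
Also $Y_j'(\ell)^2\le Y_j'(\ell^2)\le\cE+C_M\omega\le C_M\omega$. Altogether,
\begin{equation}\label{eq:ahead}
L(Y_M')-L(Y_M)=(G_{t+1}-\cM G_t)(g_0)+O_M(\kappa\sqrt\omega).
\end{equation}

\emph{Step 3: the main term.}
We have $g_0=(r\circ T^M-1)\prod_{j<M}r\circ T^j$.
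Fix $\theta$, and evaluate $H$, $\Gamma$, $\ell$ and $J=\Gamma H$ at $\theta$.
The points $T^j(\theta)$, $j\le M+1$, are within $C_M\ell$ of $\theta$.
By \eqref{eq:deriv}, at these points $r=1$, $\nabla r=0$, $DT=J$ and $\nabla^2r=H(J-I)$, up to errors $O_M(\ell)$.
Thus $\nabla^2g_0(T(\theta))=(J^M)^TH(J-I)J^M+O_M(\ell)$. Since $J^TH=HJ$,
\[ \tr\big(\nabla^2g_0(T(\theta))\,\Gamma\big)=\tr\big(J^{2M+1}(J-I)\big)+O_M(\ell). \]
The eigenvalues $\lambda$ of $J$ are real and non-negative, so $\lambda^{2M+1}(\lambda-1)\ge-1/(2M+2)$.
The trace on the right is therefore at least $-b$.

It remains to integrate the errors $O_M(\ell+n^{-1/2})$ in \eqref{eq:taylor}.
For any $m\ge1$ we have $\nu_t(n\le m)\le e^{Cm}\zeta_t$.
For $n>m$ we have $\ell+n^{-1/2}\le2m^{-1/2}(1+n\ell^2)$.
Choosing $m$ large in terms of $b$ gives
\[ (G_{t+1}-\cM G_t)(g_0)\ge-2b(\kappa+\cE)-C_b\zeta_t. \]
If $\kappa$ is small enough in terms of $b$, the error in \eqref{eq:ahead} is at most $b(\kappa+\cE)$.
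Indeed, either $C_M\sqrt\omega\le b$, or $\cE$ is bounded below in terms of $b$.
We apply Lemma~\ref{lem:em}(c) to $\cM^MG_t$ and obtain, for all $t$ that are large in terms of $b$,
\begin{equation}\label{eq:refined}
L(\cM^MG_{t+1})-L(\cM^MG_t)\ge c\,\cE(\cM^MG_t)-3b\big(\kappa_t+\cE(G_t)\big)-C_b\zeta_t.
\end{equation}

\emph{Step 4: summation.}
For $j\le M+1$ we have $\|G_{t+j}-\cM^jG_t\|\le C_M\kappa_t$.
Hence $v_{t+M}\le C\cE(\cM^MG_t)+C_M\kappa_t^2$, where $C$ does not depend on $M$.
The last term is at most $b\kappa_t$ for large $t$.
Summing \eqref{eq:refined} over $s-M\le t<u-M$ and using \eqref{eq:crude} and $\sum_{t\ge s-M}\zeta_t=\kappa_{s-M}$ yields
\[ \textstyle L(G_u)-L(G_s)\ge c_0\sum_{s\le t<u}v_t-Cb\big(1+\sum_{s\le t<u}\kappa_t\big)-C_b\kappa_{s-M}. \]
Choose $b$ with $Cb\le\beta/2$, and then $t_\beta$ large. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:global}]
Call an interval $[s,u]$ \emph{bad} if $U(G_t)\ge\varepsilon$ for all $t\in[s,u]$. We claim that on a bad interval
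\begin{equation}\label{eq:blocks}
\textstyle\sum_{s\le t<u}\kappa_t\le C_\varepsilon\big(1+\sum_{s\le t<u}v_t\big).
\end{equation}
Cut the interval into consecutive blocks.
The block that starts at $s'$ ends at $\sigma(s'+\tau)$, where $\tau=\lceil\kappa_{s'}^{-1/2}\rceil$, or at $u$ if that comes first.
By Lemmas~\ref{lem:death} and~\ref{lem:birth} it has length at most $C_\varepsilon\tau$.
As $\kappa_{s'}\le4/\tau^2$, it contributes at most $C_\varepsilon/\tau$ to $\sum\kappa_t$.
Unless it is the last block, it contributes at least $c_\varepsilon/\tau$ to $\sum v_t$, by \eqref{eq:move}. This proves \eqref{eq:blocks}.

With $C_\varepsilon\ge1$ from \eqref{eq:blocks}, choose $\beta$ such that $\beta(1+C_\varepsilon)\le\min(\varepsilon,c_0/2)$.
Choose $t_1\ge t_\beta$ such that $\kappa_{t_1}\le\min(\varepsilon,1/2)$ for all data.
By Lemma~\ref{lem:ascent}, every bad interval with $s\ge t_1$ satisfies
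\begin{equation}\label{eq:gain}
\textstyle L(G_u)-L(G_s)\ge\frac{c_0}2\sum_{s\le t<u}v_t-\varepsilon,
\end{equation}
and a single round after $t_1$ loses at most $2\beta\le\varepsilon$.
So once $U(G_t)<\varepsilon$ for some $t\ge t_1$, the gap stays below $3\varepsilon$ forever.

It remains to bound $u$ when $[t_1,u]$ is bad.
By \eqref{eq:gain} and \eqref{eq:blocks}, both $\sum v_t$ and $\sum\kappa_t$ over $[t_1,u)$ are at most $C_\varepsilon$.
Call $t$ \emph{active} if $\zeta_t\ge\kappa_t^2$.
At an inactive time $\kappa_{t+1}\ge\kappa_te^{-2\kappa_t}$.
So all inactive times together reduce $\kappa_t$ only by a factor that is bounded in terms of $\varepsilon$.
Let $s_1$ be the first active time from $t_1$ on, and let $s_{i+1}$ be the first active time from $\sigma(s_i)$ on.
Let $s_1,\dots,s_k$ be those before $u$.
By \eqref{eq:kappa}, $\kappa_{t_1}\ge\alpha c^{t_1}$. Hence the second part of Lemma~\ref{lem:birth} gives
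\[ \kappa_{s_i}\ge c_{\alpha,\varepsilon}\,q^i\qquad\text{and}\qquad\kappa_u\ge c_{\alpha,\varepsilon}\,q^k. \]
Since $s_i$ is active, the first part gives $\sigma(s_i)-s_i\le C_{\alpha,\varepsilon}\,i$.
By \eqref{eq:move}, $\sum_{i<k}1/i\le C_{\alpha,\varepsilon}$.
The harmonic series diverges, so $k$ is bounded and $\kappa_u$ is bounded below, in terms of $\alpha$ and $\varepsilon$.
Finally, $(u-t_1)\kappa_u\le\sum\kappa_t\le C_\varepsilon$ bounds $u$.

Thus $U(G_t)\le3\varepsilon$ and $\kappa_t\le\varepsilon$ for all $t\ge t_0$.
Replace $\varepsilon$ by $\varepsilon/4$.
For small $c$, the bounds of Lemma~\ref{lem:poisson} for $t\le c\ln N$ sum to at most $CN^{-1/4}$.
Markov's inequality concludes the proof. \qed
\end{proof}

\subsection{Proof of the recovery of the maximizer}
We return to the actual algorithm and assume that $P$ is $\gamma$-regular.
Constants may now depend on $\gamma$. Note that $K^*\le1/\gamma$.
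We write $p^*,r^*,T^*$ for the objects belonging to $G^*$.
By Lemma~\ref{lem:em}(b) and \eqref{eq:deriv}, $T^*(\theta_j^*)=\theta_j^*$ and $\nabla r^*(\theta_j^*)=0$.

Partition $S$ into the Voronoi cells $S_j$ of the points $\theta_j^*$, and let $y(\theta)=\theta-\theta_j^*$ on $S_j$.
Since $-\ip y{\nabla r^*}=2(1-r^*)+O(|y|^3)$, we can fix a constant $\rho>0$ such that
\[ -\ip y{\nabla r^*}\ge\gamma|y|^2\quad\text{and}\quad|T^*(\theta)-\theta_j^*|\le\gamma/8\qquad\text{for }\theta\in S_j,\ |y|\le\rho. \]
We call such $\theta$ \emph{near}, and all others \emph{far}. For a model $G$ let $U=U(G)$ and
\[ \textstyle V=G(|y|^2),\qquad u_j^0=G(S_j)-w_j^*,\qquad u_j^1=\int_{S_j}y\,dG,\qquad u=(u_j^0,u_j^1)_j. \]
The next lemma is a version of the sharpness inequality of \cite{chizat}.

\begin{lemma}\label{lem:sharp}
We have $c(V+|u|^2)\le U\le C(V+|u|^2)$. If $U\le c$, then $\cE(G)\ge cU$.
\end{lemma}
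\begin{proof}
Taylor expansion gives $p_G-p^*=\ip\varphi u+O(V)$. In
\[ \textstyle U=G(1-r^*)+\int\big(\frac{p_G}{p^*}-1-\ln\frac{p_G}{p^*}\big)dP \]
the first term lies between $\gamma V$ and $CV$.
The second is within constant factors of $\int(p_G-p^*)^2dP$.
With condition (iii) this proves the first claim.

Let $h=r_G-r^*$ and $b=(b_j^0,b_j^1)_j=(h(\theta_j^*),\nabla h(\theta_j^*))_j$.
The same expansion gives $\|h\|_{C^2}\le C\sqrt U$ and $b=-\cI u+O(U)$.
For small $U$ we have $r_G\le1-\gamma\rho^2/2$ at far points, and these have mass at most $V/\rho^2$.
Consider
\[ \Xi=-\int_{\rm near}\ip y{\nabla r_G}\,dG+\int_{\rm far}(1-r_G)\,dG-\sum_j\frac{u_j^0}{w_j^*}\int_{S_j}(r_G-1)\,dG. \]
The first two terms sum to at least $cV-\sum_j\ip{u_j^1}{b_j^1}-CU^{3/2}$.
In the third, $\int_{S_j}(r_G-1)\,dG=w_j^*b_j^0+O(U)$.
Hence $\Xi\ge cV+u^T\cI u-CU^{3/2}\ge cU$.
On the other hand, $\Xi\le C\sqrt{U\cE(G)}$ by the Cauchy--Schwarz inequality. \qed
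\end{proof}

Let $\cR$ be the set of states with $U\le\varepsilon_0$ and $K\le\varepsilon_0^2N$ components, where $\varepsilon_0$ is a small constant that is chosen last.
In $\cR$ every cell contains a component.
Primes denote values after one SEM round, and expectations are conditional on the current state.
For a random variable, $Z=O(a)$ means that each fixed $L^p$ norm of $Z$ is at most $C_pa$ for large $N$.
Let $\xi_k$ be the deviation of $(n_k',n_k'\theta_k')$ from its mean, with first entry $\xi_k^0$ and remaining entries $\xi_k^1$.
By Rosenthal's inequality,
\[ \textstyle\xi_k=O(\sqrt{n_k}),\qquad X:=\frac1N\sum_k|\xi_k|^2/n_k=O(K/N). \]

\begin{lemma}\label{lem:stable}
In $\cR$ we have $\E U'\le(1-c)U+CK/N$ and $U'\le C(U+X)$.
The next state lies in $\cR$ with probability at least $1-e^{-c\varepsilon_0^2N}$.
\end{lemma}
\begin{proof}
Let $\bar n_k=n_kr_G(\theta_k)$ and $\bar\theta_k=T_G(\theta_k)$. For a component that dies, put $\theta_k'=\bar\theta_k$.
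Then $n_k'(\theta_k'-\bar\theta_k)=\xi_k^1-\bar\theta_k\xi_k^0$ and $\bar n_k(\theta_k'-\bar\theta_k)=\xi_k^1-\theta_k'\xi_k^0$. Therefore
\begin{equation}\label{eq:jump}
|\theta_k'-\bar\theta_k|\le C|\xi_k|/n_k,\qquad n_k'|\theta_k'-\bar\theta_k|^2\le C|\xi_k|^2/n_k.
\end{equation}
So, up to an error of at most $C\|g\|_{C^2}X$, the difference $(G'-\cM G)(g)$ equals
\[ \textstyle Z(g)=\frac1N\sum_k\big(g(\bar\theta_k)\xi_k^0+\ip{\nabla g(\bar\theta_k)}{\xi_k^1-\bar\theta_k\xi_k^0}\big). \]
Here $\E Z(g)=0$ and $Z(g)^2\le CX\cdot(\cM G)(g^2+|\nabla g|^2)$.
Since $\|G'-\cM G\|\le2$, it follows that $\|G'-\cM G\|^2\le CX$.
Expanding $L$ at $\cM G$ gives
\[ |U'-U(\cM G)+Z(r_{\cM G}-1)|\le CX. \]
By Lemmas~\ref{lem:em}(c) and~\ref{lem:sharp}, $U(\cM G)\le(1-c)U$ and $Z(r_{\cM G}-1)^2\le CX\cE(\cM G)\le CXU$.
This proves both bounds, and $\E U'\le(1-c/2)\varepsilon_0$ for small $\varepsilon_0$.
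Reassigning one point changes $U'$ by at most $C/N$, so McDiarmid's inequality gives the last claim. \qed
\end{proof}

In each cell fix one largest component, and call the others \emph{superfluous}.
The components of a cell compete for the same points almost neutrally, like the types in a Wright--Fisher population \cite{kingman}.
The next lemma shows that they die on the same time scale.

\begin{lemma}\label{lem:coalesce}
There is a constant $p>0$ such that the following holds for large $N$.
Start in $\cR$ with $K>K^*$ components, and let $m=N/(K-K^*)$.
Then each superfluous component of size at most $2m$ dies within $Cm$ rounds with probability at least $p$.
\end{lemma}
\begin{proof}
We keep $m$ fixed and follow the component $k$, with current size $n$, parameter $\theta\in S_j$, and $r=r_G(\theta)$.
We choose constants in the order $c_1,\iota,A,\Lambda,\varepsilon_0$.
In Steps 1 to 3, constants without a subscript do not depend on $\iota,A,\Lambda,\varepsilon_0$.
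Let $\omega=U+1/m\le2\varepsilon_0$. We may assume $A^2\omega\le1$.
As $K/N\le C/m$, both $X$ and $U'$ are $O(\omega)$.
Let $N_j=NG(S_j)$ and
\[ a_j=(1+AU)\frac{w_j^*N}{N_j}=1+O(\sqrt{\varepsilon_0}),\qquad R=a_jn. \]
If the run leaves $\cR$, we keep the old values $a_j$ in that round and stop.
We first study one round in which $0<R\le3m$ and $n\le\frac34N_j$.

\emph{Step 1: the increment.}
A near component $l$ has $\bar\theta_l$ within $\gamma/4$ of the center of its cell.
By \eqref{eq:jump}, it can change cells only if $n_l'\le C|\xi_l|^2/n_l$.
Every component satisfies $n_l'\le Cn_l+|\xi_l|^2/n_l$, and the far ones have total size at most $CNU$.
So the components that are far or change cells have total new size $O(N\omega)$.
Let $Y=O(\sqrt N)$ be the sum of $\xi_l^0$ over the near components in $S_j$.
With $b_j^0=O(\sqrt U)$ from the proof of Lemma~\ref{lem:sharp} we get $N_j'/N_j=1+b_j^0+Y/N_j+O(\omega)$. Hence
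\[ a_j'/a_j=1-b_j^0-Y/N_j+A(U'-U)+O(\omega)=1+O(\sqrt\omega). \]
The event of leaving $\cR$ is absorbed in the error, since $\omega\ge1/N$.
If $\theta$ is near, we multiply by $n'=nr+\xi_k^0$ and obtain
\begin{equation}\label{eq:increment}
\begin{split}
R'-R={}&a_j\big(n(r(1-b_j^0)-1)+W+nrA(U'-U)\big)\\
&+O\big(n\omega+\sqrt{n\omega}+\sqrt{\varepsilon_0}\big),
\end{split}
\end{equation}
where $W=\xi_k^0-nrY/N_j$.
The term $\sqrt{\varepsilon_0}$ accounts for a change of cell by component $k$, which alters $R'$ by at most $C\sqrt{\varepsilon_0}|\xi_k|^2/n$.

\emph{Step 2: fluctuation and drift.}
The variable $W$ is a centered sum of independent bounded terms, one for each point.
Before centering, the $i$-th term equals $1-nr/N_j\ge1/5$ with probability $p_{ik}$, and it is at most $0$ otherwise.
Also $1-p_{ik}\ge c(1-n/N)\ge c/4$.
Hence $\E W^2\ge cn$, while $\E W^4\le Cn^2$.
We apply the Paley--Zygmund inequality to the squared difference of two independent copies of $W$. This gives $c_1\in(0,1/2)$ with
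\begin{equation}\label{eq:anti}
\Pr\big(|W+s|\ge8c_1\sqrt n\big)\ge2c_1\qquad\text{for all }s\in\R.
\end{equation}
Let $\iota=\min(c_1^3/32,\gamma\rho^2/8)$.
We have $r\le1-\gamma|y|^2+b_j^0+C\sqrt U|y|\le1+b_j^0+CU$.
So \eqref{eq:increment} and Lemma~\ref{lem:stable} give
\[ \E[R'-R]\le-cAnU+CAn/m+C\big(n\omega+\sqrt{n\omega}+\sqrt{\varepsilon_0}\big). \]
We use $C\sqrt{n\omega}\le\iota/2+C^2n\omega/(2\iota)$, and choose $A$ large and $\varepsilon_0$ small. Then
\begin{equation}\label{eq:drift}
\E[R'-R]\le\iota-nU+C_AR/m.
\end{equation}

\emph{Step 3: a supermartingale.}
Let $\Lambda=8C_A/c_1^3$ and $\Psi(R)=\int_0^{R/m}z^{-1/2}e^{-\Lambda z}dz$.
Denote the derivative of $\Psi$ by $\psi$.
Then $\psi>0$, and the second derivative of $\Psi$ is $-\psi(R)(\frac1{2R}+\frac\Lambda m)$. We claim that
\begin{equation}\label{eq:super}
\E\Psi(R')\le\Psi(R)-\iota\psi(R).
\end{equation}
By concavity this holds whenever $\E[R'-R]\le-\iota$.
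That covers far $\theta$, where $\E R'\le(1-\gamma\rho^2/4)R$ and $R\ge1/2$.
By \eqref{eq:drift} it also covers near $\theta$ with $nU\ge3C_A+1$.

In the remaining case $n\omega$ is bounded in terms of $A$.
So by \eqref{eq:increment}, $R'-R=a_j(W+s)+O_A(\sqrt{\varepsilon_0n})$ with a deterministic $s$.
For small $\varepsilon_0$, \eqref{eq:anti} shows that $|R'-R|\ge c_1\sqrt R$ with probability at least $c_1$.
As $c_1\sqrt R\le R\le3m$ and $m\ge\varepsilon_0^{-2}$, the second derivative of $\Psi$ on $(0,R+c_1\sqrt R]$ is, in absolute value, at least a quarter of that at $R$. Hence
\[ \E\Psi(R')-\Psi(R)\le\psi(R)\Big(\iota+\frac{C_AR}m-\frac{c_1^3}8\Big(\frac12+\frac{\Lambda R}m\Big)\Big)\le-\iota\psi(R), \]
which proves \eqref{eq:super}.

\emph{Step 4: stopping.}
All constants are now fixed, and $\iota\psi(R)\ge c/m$ for $R\le3m$.
Suppose that $R$ starts at $R_0$ in an interval $(R_-,R_+)$ with $R_-\ge0$ and $R_0+\gamma m/10\le R_+\le3m$.
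Stop when $R$ leaves the interval, when $n>\frac34N_j$, or when the run leaves $\cR$.
By \eqref{eq:super} and optional stopping, this takes at most $Cm$ rounds in expectation, and $R$ reaches $R_+$ with probability at most $\Psi(R_0)/\Psi(R_+)\le1-c$.
So $R$ falls to $R_-$ or below within $Cm$ rounds with probability at least $c$, provided that the event $n>\frac34N_j$ is negligible in this period.
Leaving $\cR$ is negligible by Lemma~\ref{lem:stable}.

If $R_0>\gamma m/10$, we first use the interval $(\gamma m/10,R_0+\gamma m/10)$.
If $m\le\gamma N/5$, then $R\le3m$ implies $n\le\frac34N_j$ in every cell.
If $m>\gamma N/5$, then the component has weight at least $\gamma^2/100$ while $R$ is in the interval, so it is near.
By \eqref{eq:jump} and Hoeffding's inequality it changes cells with probability at most $e^{-cN}$ per round.
In its original cell it started with $n\le N_j/2$, and $\gamma m\le w_j^*N$, so again $n\le\frac34N_j$.
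Once $R\le\gamma m/10$, we use the interval $(0,\gamma m/5)$, on which $n\le\frac34N_j$ always holds.
Leaving it at the lower end means that the component dies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
By Thm.~\ref{thm:global} and Lemma~\ref{lem:stable}, with probability $1-o(1)$ the run is in $\cR$ at a constant time $t_0$ and stays there until time $e^{cN}$.
Let $k=K_t-K^*\ge1$ in $\cR$.
At least half of the $k$ superfluous components have size at most $2N/k$.
By Lemma~\ref{lem:coalesce} and Markov's inequality, with probability at least $p/2$, at least $pk/4$ of them die within $CN/k$ rounds.
Repeating this, $k$ shrinks by the factor $1-p/4$, or the run leaves $\cR$, in $O(N/k)$ expected rounds.
These bounds form a geometric series with sum $O(N)$.
So with probability at least $1-\delta/2$ the run is in $\cR$ and has $K^*$ components, one in each cell, from time $C_\delta N$ to time $e^{cN}$.

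Let $u_t$ be the expectation of $U(G_t^{SEM})$, restricted to the event that this holds up to time $t$.
By Lemma~\ref{lem:stable}, $u_{t+1}\le(1-c)u_t+C/N$.
Thus $u_t\le C/N$ after $N$ further rounds.
Markov's inequality bounds $U$, and Lemma~\ref{lem:sharp} bounds the weights and parameters. \qed
\end{proof}

\section{Examples}
Finally, we evaluate the two algorithms analytically on three kinds of input.
We use the location model of Sec.~\ref{sec:gauss}, so $f(x|\theta)=\exp(\ip\theta x-|\theta|^2/2)$.

\subsection{Data Sets on which the EM Algorithm Fails}
The example uses the metastable ordered state of the mean-field Potts model.

\begin{proof}[of Theorem~\ref{thm:em}]
Let $P$ be uniform on the vertices $v_1,\dots,v_k$ of a centered regular simplex in $\R^{k-1}$, with $\ip{v_i}{v_j}=\beta(\delta_{ij}-1/k)$.
Let $G_{(s)}$ be uniform on the points $sv_i$.
The singletons give $G_{(1)}$.
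By symmetry, an EM round maps $G_{(s)}$ to $G_{(s')}$, where $s'=(e^{\beta s}-1)/(e^{\beta s}+k-1)$ is increasing in $s$. Moreover,
\begin{equation}\label{eq:potts}
L(G_{(s)})-L(G_{(0)})=\ln\frac{e^{\beta s}+k-1}k-\frac{\beta s}k-\frac{\beta s^2}2\Big(1-\frac1k\Big).
\end{equation}

First let $k=3$ and $\beta=\frac52\ln3$. Then $s=2/5$ is a fixed point, so $s\ge2/5$ in all rounds.
The Kearns--Saul inequality \cite{kearns,berend} for a Bernoulli variable with mean $1/3$ states that $\ln\frac{e^z+2}3-\frac z3\le\frac{z^2}{12\ln2}$ for all real $z$.
Hence \eqref{eq:potts} is at most $-\frac{\beta s^2}3\big(1-\frac\beta{4\ln2}\big)<-10^{-3}$.

Now let $k=D\ge6^4$ and $\beta=\frac32\ln D$.
If $s\ge5/6$, then $e^{\beta s}\ge6D$ and thus $s'\ge5/6$.
For such $s$, \eqref{eq:potts} is at most $\ln2-\ln D+\beta/2=\ln2-\frac14\ln D$. \qed
\end{proof}

\subsection{Regular Data Sets}
\begin{proposition}\label{prop:regular}
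Every $\gamma$-regular distribution has a weak neighborhood of $\gamma/2$-regular distributions with the same $K^*$.
The distributions that are $\gamma$-regular for some $\gamma$ are weakly dense.
\end{proposition}
In particular, Thm.~\ref{thm:exact} applies, with probability tending to one, to independent samples from any distribution in an open dense set.

\begin{proof}
Let $P$ be $\gamma$-regular.
By (iii) it is not concentrated on a hyperplane, so each $\theta_j^*=T^*(\theta_j^*)$ is interior to $S$.
By Lemma~\ref{lem:sharp}, which holds for any regular $P$, the model $G^*$ is a non-degenerate maximum among the models with $K^*$ components.
So for $P'$ close to $P$ there is a local maximum $G'$ among these models that is close to $G^*$.
Its gradient function has value $1$ and gradient $0$ at the atoms of $G'$, and it is $C^2$-close to $r^*$.
Hence it satisfies (ii) with $\gamma/2$, and $G'$ is a global maximizer by Lemma~\ref{lem:em}(a).
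Conditions (i) and (iii) follow by continuity.

For density, it suffices to approximate a $P$ that has a Lebesgue density bounded away from zero on $S$.
Let $G^*$ be a maximizer. Approximate it by a model $G'$ with finitely many atoms $\theta_j$, all in the support of $G^*$.
Let $\chi\ge0$ be a non-zero smooth function with support in the interior of $S$.
Let $\pi(\theta)=\prod_j|\theta-\theta_j|^2$ and $\tilde\chi=\pi(-\nabla)\chi$. Integration by parts gives
\[ \textstyle g(\theta):=\int f(x|\theta)\tilde\chi(x)\,dx=\pi(\theta)\int f(x|\theta)\chi(x)\,dx. \]
For small $\tau>0$ the measure $dP'=p_{G'}\cdot(p_{G^*}^{-1}\,dP-\tau\tilde\chi\,dx)$ is close to $P$ and has a positive density.
Under $P'$ the gradient function of $G'$ is $r^*-\tau g$.
It equals $1$ at the atoms of $G'$, so $P'$ has mass $1$, and it satisfies (ii) for some $\gamma>0$.
Condition (i) holds for small $\gamma$.
So does (iii), because the functions $e^{\ip{\theta_j}x}$ and their products with the coordinates of $x$ are linearly independent on $S$. \qed
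\end{proof}

\subsection{Samples from a Gaussian Mixture}
After clipping the data, the SEM algorithm learns the density of every Gaussian location mixture with bounded means, without any separation.

\begin{corollary}
Let $y_1,\dots,y_N$ be independent samples from $G^\circ*\mathcal N(0,I)$, where $G^\circ$ has bounded support, and let $\varepsilon>0$.
There are $\Delta$ and $t_0$, independent of $N$, with the following property.
Project the samples onto the ball $S$ of radius $\Delta$ and start the SEM algorithm from the singletons.
Then, for each fixed $t\ge t_0$, with probability tending to one as $N\to\infty$,
\[ \KL\big(G^\circ*\mathcal N(0,I)\,\|\,G_t^{SEM}*\mathcal N(0,I)\big)\le\varepsilon. \]
\end{corollary}
\begin{proof}
Let $S$ contain the support of $G^\circ$.
For every model $G$ on $S$, the function $\ln p_G$ is $\Delta$-Lipschitz on $\R^D$.
So the divergence is at most $U(G_t^{SEM})+2\Delta W_1$, where $W_1$ is the Wasserstein distance between $P$ and the law of $y_1$.
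Almost surely, $\limsup W_1\le\E(|y_1|-\Delta)_+$.
This is less than $\varepsilon/(4\Delta)$ for large $\Delta$.
Now apply Thm.~\ref{thm:global} with accuracy $\min(\varepsilon,1)/2$. \qed
\end{proof}

\end{document}
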